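\documentclass[12pt,onecolumn]{article}
\usepackage[margin=0.75in]{geometry}
\usepackage[round]{natbib}
\usepackage[toc,page]{appendix}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\poly}{poly}
\newcommand{\E}{\mathbb{E}}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Giving Up at Random:\\ Boosting Halfspaces Beyond the Kearns--Li Noise Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
How much adversarial noise can an efficient learner of linear classifiers withstand when nothing is assumed about the data?
Since 1988 the benchmark has been the method of Kearns and Li, which draws small samples until one happens to be clean.
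In dimension $d$ it tolerates a noise rate of order $(\log d)/d$ in polynomial time.
We give a polynomial-time boosting algorithm that tolerates a rate of order $(\log d)^{1.1}/d$.
More generally, its error is at most $O(d/(\log d)^{1.1})\cdot(\opt+\eta)+\epsilon$, where $\opt$ is the error of the best halfspace and $\eta$ is the fraction of training examples replaced by an adversary.
The distribution is arbitrary, and there is no margin condition.
The main ingredient is a random reweighting that gives up on examples without knowing which are noisy.
In the range of $K$ that we need, it makes any hidden $K/d$ fraction of the data negligible in every direction with probability $\exp(-O(K^{0.9}\log K))$, whereas a sample of size $d$ is clean with probability about $e^{-K}$.
\end{abstract}

\section{INTRODUCTION}

Linear classifiers trained with convex losses are fragile.
\citet{long2010} showed that any positive rate of random label noise can reduce a convex potential booster to random guessing.
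\citet{sypherd2023} responded with AdaBoost.$\alpha$, whose quasi-convex loss lets it ``give up'' on badly misclassified examples.
Their analysis concerns the four-point Long--Servedio dataset and the size of the gradient under symmetric noise.
Behind it lies a more basic question: how much noise can an efficient algorithm overcome by giving up on examples, when both the data and the noise are arbitrary?

With a margin, or with a well-behaved distribution, there are many answers.
With neither, the best polynomial-time guarantee that we know of is still that of \citet{kearns1993}, first published in 1988.
Their method gives up on everything except $O(d)$ random examples, fits a halfspace to those, and repeats.
At noise rate $K/d$ it takes $e^{\Theta(K)}$ attempts to draw a clean sample, so polynomial time requires $K=O(\log d)$.
This yields approximation ratio $O(d/\log d)$ at constant accuracy.

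We show that this is not the limit of polynomial time. We make three contributions.
\begin{enumerate}
\item In Theorem~\ref{thm:giveup}, we analyze a reweighting procedure, \textsc{GiveUp}, which sees only weighted points. For any hidden set of relative weight about $K/d$, it succeeds with probability $\exp(-O(K^{0.9}\log K))$ in making that set account for at most one eighth of the regularized second moment in every direction. This probability does not depend on $d$.
\item In Theorem~\ref{thm:weak}, we turn the reweighted data into a weak hypothesis. No margin is needed.
\item In Theorem~\ref{thm:main}, our main result, we boost these hypotheses to obtain approximation ratio $O(d/(\log d)^{1.1})$ in polynomial time. The guarantee holds for every distribution, and under adversarial corruption of both features and labels.
\end{enumerate}
The gain in the ratio is a small power of $\log d$, and we do not obtain a ratio $d^{1-c}$.
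The point is that a noise level for which clean sampling needs superpolynomial time, namely $d^{\Theta((\log d)^{0.1})}$, can be handled in polynomial time.
The output is a vote of weak hypotheses and need not be a halfspace. The constants are large, and we make no practical claims.

\subsection{Related Work}

\textbf{Arbitrary Distributions}
Efficient learners cannot have a constant approximation ratio under plausible assumptions \citep{daniely2016,tiegel2023}.
Under a strong assumption on random XOR formulas, \citet{daniely2016} excludes the ratio $2^{(\log d)^{1-c}}$ for every $c>0$.
Recent algorithms for arbitrary distributions run in superpolynomial time.
\citet{esfandiari2026} agnostically learn compositions of halfspaces on the cube in time $2^{O(d/\log\log d)}$.
\citet{alman2026} learn functions of a constant number of halfspaces, without noise, in time $2^{\sqrt d\,\poly(\log d)}$.

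\textbf{Margins and Special Distributions}
With margin $\gamma$, convex losses give ratio $\Theta(1/\gamma)$ \citep{bendavid2012}.
\citet{long2011} and \citet{birnbaum2012} improved this by a power of $\log(1/\gamma)$, and kernel methods can gain no more than a polylogarithmic factor \citep{daniely2014}.
These bounds are uninformative in our setting, where the margin may be exponentially small.
Much smaller ratios are possible for isotropic log-concave marginals \citep{awasthi2017} and for the uniform distribution on the cube \citep{diakonikolas2026}.

\textbf{Techniques}
Our rescaling step is a discrete form of the scatter estimators of \citet{maronna1976}.
It plays the role of outlier removal \citep{blum1998,dunagan2004} and of the transform of \citet{forster2002}, which \citet{diakonikolas2021} applied to learning with noise.
The closest earlier algorithm is that of \citet{alman2026}, which alternates Forster transforms with lucky Gaussian restrictions.
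Lowering the density of a bad set by successive restrictions is familiar from work on low-rank matrices \citep{lovett2016,rothvoss2014,hunter2024}.
Our Gaussian tilt is a symmetrized step of stochastic localization \citep{eldan2013}, and our second phase resembles color-coding \citep{alon1995}.
Polynomial approximation as a way to gain noise tolerance follows \citet{birnbaum2012}, and the last step is smooth boosting \citep{servedio2003}.
The new ingredient is the third phase of \textsc{GiveUp}, which removes successive layers of noise at a very small cost in probability.

\section{PRELIMINARIES}

\subsection{Learning Setup}

Let $\mathcal X$ be the set of vectors in $\mathbb Z^d$ whose entries have absolute value at most $2^b$ and whose last entry is $1$.
A halfspace is a function $x\mapsto\sign\ip wx$ with arbitrary $w\in\mathbb R^d$.
Let $\mathcal P$ be any distribution on $\mathcal X\times\{-1,+1\}$, and let $\opt$ be the least error of a halfspace under $\mathcal P$.
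A sample of $n$ independent examples is drawn from $\mathcal P$.
An adversary inspects it and replaces up to $\eta n$ examples by arbitrary elements of $\mathcal X\times\{-1,+1\}$.
The learner receives the result and knows neither $\opt$ nor $\eta$.

For every halfspace $f^*$, the finite system $f^*(x)\ip wx\ge1$, $x\in\mathcal X$, is feasible.
By Cramer's rule it has a solution of norm at most $W:=d\cdot d!\cdot2^{bd}$.
With $\lambda:=W^{-2}$, we may therefore assume
\begin{equation}\label{eq:w}
f^*(x)\ip wx\ge1\quad\text{for all }x\in\mathcal X,\qquad \lambda\|w\|^2\le1 .
\end{equation}
The running time will depend on $\lambda$ only through $\log(1/\lambda)$.

\subsection{Clipping and Resampling}

A \emph{weighting} is a vector $\mu\in\mathbb R_{\ge0}^n$. We write $\mu(A)=\sum_{i\in A}\mu_i$ and $|\mu|=\mu([n])$.
For vectors $u_1,\dots,u_n$, let
\[
\Cov_\mu(u;A):=\sum_{i\in A}\mu_iu_iu_i^\top,\qquad \Cov_\mu(u):=\Cov_\mu(u;[n]).
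\]
This matrix has the same nonzero eigenvalues as the Gram matrix $(\sqrt{\mu_i\mu_j}\,\ip{u_i}{u_j})_{i,j\in A}$.
We write $\|\cdot\|$ for the Euclidean and operator norms and $\|\cdot\|_F$ for the Frobenius norm. Logarithms are natural.

\begin{definition}[Clipping]
Given $\mu$, vectors $x_i$, a positive definite matrix $\Gamma$ and a level $a>0$, the procedure $\textsc{Clip}(\mu,x,\Gamma,a)$ starts with all $c_i=1$ and maintains $M=\Gamma+\sum_i\mu_ic_i^2x_ix_i^\top$.
While some $i$ has $c_i^2x_i^\top M^{-1}x_i>a$, it halves that $c_i$.
It returns $c$, $M$ and the vectors $u_i=c_iM^{-1/2}x_i$.
\end{definition}

The procedure terminates because $M\succeq\Gamma$. Since $M$ only decreases, the output satisfies
\begin{equation}\label{eq:clip}
M^{-1/2}\Gamma M^{-1/2}+\Cov_\mu(u)=I,\qquad \|u_i\|^2\le a,\qquad c_i<1\ \Rightarrow\ \|u_i\|^2>a/4 .
\end{equation}
Taking traces gives $\mu\{i:c_i<1\}\le4d/a$.
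Moreover, $c_i$ is the largest number in $\{1,\frac12,\frac14,\dots\}$ with $c_i^2x_i^\top M^{-1}x_i\le a$, so it is determined by $x_i$ and the final $M$.

\begin{definition}[Resampling]
To \emph{draw seeds at rate} $q\in(0,1]$ is to draw independent $\xi_j\sim\mathrm{Poisson}(q\mu_j)$; index $j$ is then a seed $\xi_j$ times.
Let $k_{ij}\in[0,1]$ satisfy $\sum_j\mu_jk_{ij}\le1$ for every $i$.
The procedure $\textsc{Resample}(k,q)$ draws seeds at rate $q$ and multiplies each $\mu_i$ by
\[
m_i=1+\sum_jk_{ij}\left(\xi_j/q-\mu_j\right)\ \ge0 .
\]
\end{definition}

Resampling is unbiased, but it acquires a useful bias when the seeds miss a set $Z$.
This event has probability $e^{-q\mu(Z)}$. Conditioned on it, the remaining $\xi_j$ keep their law, and
\begin{equation}\label{eq:resample}
\E[m_i]=1-\sum_{j\in Z}\mu_jk_{ij},\qquad \E[m_i^2]\le 1+\frac1q\sum_j\mu_jk_{ij}^2\le\frac2q .
\end{equation}

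\section{ROBUSTNESS BY REWEIGHTING}

\subsection{\textsc{GiveUp}: Discarding Noise Without Finding It}

We begin with the intuition. Scale the weights so that the data have total weight about $d$ and the noisy set $N$ has weight $K$.
If $N$ dominates the second moment in some direction after clipping, then noisy points are correlated with one another.
Resampling with clean seeds then removes a constant amount of noise.
However, this may expose a second layer of noise that was previously too small to see, then a third, and so on.
Paying a constant factor in probability or in variance for each of $K$ layers would be no better than clean sampling.

\textsc{GiveUp} has three phases.
The first reweights all the data for as long as doing so removes a great deal of noise at once.
Afterwards the noise dominates only a few directions.
The second phase guesses a tiny part of the data that contains the noise responsible for those directions, and deletes it.
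Any newly exposed layer must then consist of points whose geometry has changed, and there are few such points.
The third phase reweights only them, in a way that leaves the geometry of the others nearly intact.

All parameters are functions of one integer $R$:
\begin{gather*}
K=R^{10},\qquad h=R^2,\qquad q=R^{-3},\qquad \theta=R^{-5},\qquad \Lambda=K^{h},\\
\beta^2=64\,\theta^{-1}\log(2K^3\Lambda),\qquad L=2^{18}R^8+1,\qquad \rho=K^{-6L-6}.
\end{gather*}

The first phase ends by freezing vectors $u_i$ with $\|u_i\|\le1$ and a positive definite matrix $\Gamma$ with $\Gamma+\Cov_\mu(u)=I$.
For a later weighting $\mu$, the change in geometry is measured as follows. Put
\begin{equation}\label{eq:view}
\begin{gathered}
\Sigma=\Gamma+\Cov_\mu(u),\qquad P=\tfrac12(I+\Sigma^2),\qquad (\hat c,\hat M,\hat u)=\textsc{Clip}(\mu,u,\Gamma,16),\\
v_i=\hat c_i(\hat M^{-1}-P^{-1})^{1/2}u_i,\qquad \mathcal C=\{i:\|v_i\|^2\ge K^{-2}\}.
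\end{gathered}
\end{equation}
The square root exists because $\hat M\preceq\Sigma\preceq P$. We call the points of $\mathcal C$ \emph{active}.
The \emph{thinning kernel} $k$ is defined by
\begin{equation}\label{eq:thin}
k^\circ_{ij}=\mathbf 1[i,j\in\mathcal C]\,\frac{\ip{v_i}{v_j}^2}{256},\qquad
A_j=\sum_i\mu_ik^\circ_{ij}u_iu_i^\top,\qquad
k_{ij}=k^\circ_{ij}\,\mathbf 1[u_i^\top A_ju_i\le\theta].
\end{equation}
The last indicator prevents a single seed from having a large effect on $\Sigma$.
Lemma~\ref{lem:stable}(a) in the appendix shows that $k$ is a valid kernel for \textsc{Resample}.

\begin{algorithm}[ht]
\caption{\textsc{GiveUp}}\label{alg:giveup}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $x_1,\dots,x_n\in\mathbb R^d$, a weighting $\mu^0$ with $|\mu^0|=10d$, $\lambda>0$, and $R$. Set $\mu=\mu^0$.
\STATE \textbf{Phase 1.} Repeat at most $K$ times, failing if (c) is never chosen:
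\STATE \quad Compute $(c,M,u)=\textsc{Clip}(\mu,x,\lambda I,1)$, and choose one of the following uniformly.
\STATE \quad (a) Run \textsc{Resample} with kernel $\ip{u_i}{u_j}^2$ and rate $1/K$.
\STATE \quad (b) Draw $\omega\sim\mathcal N(0,I)$ and multiply each $\mu_i$ by $\cosh(\beta\ip\omega{u_i})\,e^{-\beta^2\|u_i\|^2/2}$.
\STATE \quad (c) Freeze $c$, $u$, $\Gamma=\lambda M^{-1}$ and the \emph{base weighting} $\bar\mu=\mu$. Go to Phase 2.
\STATE \textbf{Phase 2.} Repeat a uniformly random number of times in $\{0,\dots,K\}$:
\STATE \quad Draw seeds at rate $\rho$. Set $\mu_i=0$ whenever $|\ip{u_i}{u_j}|\ge K^{-2}$ for some seed $j$.
\STATE \textbf{Phase 3.} Run at most $L$ \emph{epochs}, failing if none returns:
\STATE \quad Choose $T$ uniformly in $\{0,\dots,h\}$.
\STATE \quad For $t=0,\dots,T$: compute \eqref{eq:view}, with active set $\mathcal C_t$; if $t<T$, run $\textsc{Resample}(k,q)$ with \eqref{eq:thin}.
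\STATE \quad With probability $1/2$, \textbf{return} the weights $\mu_i$ and the scales $s_i=c_i\hat c_i$.
\STATE \quad Otherwise \emph{flush}: set $\mu_i=0$ for all $i\in\mathcal C_0\cup\dots\cup\mathcal C_T$.
\end{algorithmic}
\end{algorithm}

\subsection{Guarantee for an Arbitrary Noisy Set}

Write the weights as $\mu_i=p_i\mu_i^0$, where $p_i$ is the product of all factors applied to point $i$. For the output, put
\begin{equation}\label{eq:z}
M_*=\lambda I+\sum_i\mu_is_i^2x_ix_i^\top,\qquad z_i=s_iM_*^{-1/2}x_i .
\end{equation}
The $z_i$ have the same Gram matrix as the final $\hat u_i$. In particular, $\|z_i\|\le4$.

To accommodate finite precision, we include a \emph{rounding allowance}.
After each resampling or Gaussian step, the weights may be lowered by a total of at most $1$. In Phase 3, only the weights of active points may be lowered in this way.

\begin{theorem}\label{thm:giveup}
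There are absolute constants $C$ and $R_0$ with the following property.
Let $R\ge R_0$, $K=R^{10}$ and $B=CK^{0.9}\log K$, and suppose that $\log d\ge CK^{0.8}\log K$.
For every input to Algorithm~\ref{alg:giveup} and every $N\subseteq[n]$ with $\mu^0(N)\le K$, with probability at least $e^{-B}$ the algorithm returns an output satisfying
\begin{gather}
\mu(N)\le2K,\qquad \|\Cov_\mu(z;N)\|\le\tfrac18, \label{eq:good1}\\
\mu\{i:s_i=1\}\ge d,\qquad \sum_i\mu_i^0p_i^2\le e^Bd. \label{eq:good2}
\end{gather}
\end{theorem}

The proof is in Appendix~\ref{app:giveup}.
Condition \eqref{eq:good1} says that the noise is negligible in all directions at once.
Condition \eqref{eq:good2} says that much of the data survives and that the weight has not been concentrated on a few points.

\section{ROBUSTNESS FOR HALFSPACES}

From now on, let $R=\lceil(\log d)^{0.11}\rceil$. Then
\begin{equation}\label{eq:size}
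K\ge(\log d)^{1.1},\qquad B=o(\log d),\qquad \sqrt K=o(\log d),
\end{equation}
and Theorem~\ref{thm:giveup} applies for all large $d$.

Each step of \textsc{GiveUp} treats a point according to its feature vector alone.
Hence $p_i$, $s_i$ and $z_i$ extend to functions $p(x)$, $s(x)$ and $z(x)$ on all of $\mathcal X$.
Our weak learner runs \textsc{GiveUp} and searches the functions
\begin{equation}\label{eq:candidates}
f(x)=\pm\left[\,d^{-3}\,p(x)\left(\frac{\ip{z(x)}{z_j}}{16}\right)^{r}\,\right]_{-1}^{1},\qquad j\in[n],\quad 1\le r\le K,
\end{equation}
where the brackets denote truncation to $[-1,1]$.

\begin{theorem}\label{thm:weak}
Let $d$ be sufficiently large. Let $D$ be a distribution on examples $(x_i,y_i)\in\mathcal X\times\{-1,+1\}$, $i\in[n]$, under which some halfspace has error at most $K/(10d)$.
Run \textsc{GiveUp} with $\mu^0=10d\cdot D$ and $\lambda=W^{-2}$.
With probability at least $1/d$, some function in \eqref{eq:candidates} satisfies
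\[
\sum_iD_iy_if(x_i)\ge d^{-6}.
\]
If the $D_i$ have a common denominator of $b'$ bits, this holds for an implementation running in time $\poly(n,d,b,b')$.
Each function in \eqref{eq:candidates} then has description length and evaluation time $\poly(d,b,b',\log n)$.
\end{theorem}

The proof is in Appendix~\ref{app:weak}.
Since the weak learner does the giving up, the outer loop can use the ordinary logistic loss, which is the $\alpha$-loss with $\alpha=1$.

\begin{algorithm}[ht]
\caption{Boosting with \textsc{GiveUp}}\label{alg:boost}
\begin{algorithmic}[1]
\STATE \textbf{Input:} examples $(x_i,y_i)$, $i\in[n]$, accuracy $\epsilon$, and confidence $\delta$.
\STATE Set $\epsilon_0=1/\lceil22d/\epsilon\rceil$, $\kappa=\epsilon_0d^{-6}$ and $H_0=0$.
\STATE \textbf{for} $t=1,\dots,4/\kappa^2$:
\STATE \quad Round $1/(1+e^{y_iH_{t-1}(x_i)})$ up to a multiple of $\kappa/8$, and normalize to get $D$.
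\STATE \quad Run \textsc{GiveUp} on $10d\cdot D$ independently $\lceil d\log(8/(\kappa^2\delta))\rceil$ times.
\STATE \quad Let $f_t$ maximize $\sum_iD_iy_if(x_i)$ over $f=0$ and all resulting functions \eqref{eq:candidates}.
\STATE \quad Set $H_t=H_{t-1}+\kappa f_t$.
\STATE \textbf{Return} the classifier $\sign(H_t)$, $t\ge0$, with the least training error.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:main}
Let $d$ be sufficiently large and $\epsilon,\delta\in(0,1)$.
There is $n=\poly(d,b,1/\epsilon,\log(1/\delta))$ such that Algorithm~\ref{alg:boost} runs in time $\poly(d,b,1/\epsilon,\log(1/\delta))$ and has the following guarantee.
For every distribution $\mathcal P$ and every adversary replacing at most $\eta n$ examples, with probability at least $1-\delta$ its output has error under $\mathcal P$ at most
\[
\frac{21\,d}{(\log d)^{1.1}}\,(\opt+\eta)+\epsilon .
\]
\end{theorem}

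The proof is in Appendix~\ref{app:main}. Smaller dimensions are handled by padding with zeros, which changes only the constant.
Taking $\eta=0$ gives agnostic learning with ratio $O(d/(\log d)^{1.1})$.
Taking $\opt=0$ gives error $2\epsilon$ at corruption rate $\epsilon(\log d)^{1.1}/(21d)$.
The features may be the outputs of any $d-1$ fixed base classifiers, such as decision stumps. In that case the algorithm competes with every weighted vote of them, however small its margin.

\section{CONCLUSION}

We have shown that halfspaces can be learned in polynomial time, under every distribution and without a margin, at noise rates beyond the reach of clean sampling.
The algorithm gives up on examples according to their geometry and its own random choices, and it never has to decide which ones are noisy.
We see no reason for the exponent $0.9$ in Theorem~\ref{thm:giveup} to be optimal.
A conjecture of \citet{lovett2016} on sparse low-rank matrices suggests $1/2$, which would correspond to a ratio near $d/(\log d)^2$.
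Whether polynomial time allows a ratio $d^{1-c}$ remains open.

\newpage
\begin{appendices}\section{Supporting Results and Proofs}

We first show that if $\Sigma$ is close to $I$ in Frobenius norm, then clipping changes the geometry of only a few points. This holds even when $\Sigma$ is almost singular.

\begin{lemma}\label{lem:stable}
In the notation of \eqref{eq:view}, let $\Phi=\|\Sigma-I\|_F^2$. Then:
\begin{enumerate}
\item[(a)] $\|v_i\|^2\le16$ and $\Cov_\mu(v)\preceq I$. If $\hat c_i<1$, then $\|v_i\|^2>7/2$.
\item[(b)] $\sum_i\mu_i\|v_i\|^2\le3\Phi$, and hence $\mu(\mathcal C)\le3K^2\Phi$.
\item[(c)] $\|\Cov_\mu(\hat u;A)\|\le2\|\Cov_\mu(u;A)\|+\|\Cov_\mu(v;A)\|$ for every $A\subseteq[n]$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $F=\hat M^{-1}-P^{-1}$. We have $0\preceq F\preceq\hat M^{-1}$, $P^{-1}\preceq2I$, and
\begin{equation}\label{eq:gram}
\ip{\hat u_i}{\hat u_j}=\hat c_i\hat c_j\,u_i^\top P^{-1}u_j+\ip{v_i}{v_j}.
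\end{equation}
Taking operator norms of the corresponding weighted Gram matrices proves (c).

By \eqref{eq:gram}, $\|v_i\|^2\le\|\hat u_i\|^2\le16$.
Also, $\Cov_\mu(v)=F^{1/2}(\hat M-\Gamma)F^{1/2}\preceq F^{1/2}\hat MF^{1/2}\preceq I$.
If $\hat c_i<1$, then $\|\hat u_i\|^2>4$ by \eqref{eq:clip}, while $\hat c_i^2u_i^\top P^{-1}u_i\le1/2$. This proves (a).

For (b), let $X=\sum_i\mu_i\|v_i\|^2$. Since $P-\Sigma=\frac12(\Sigma-I)^2$,
\begin{align*}
X\le\tr(\hat MF)&=\tr\big((P-\Sigma)P^{-1}\big)+\sum_i\mu_i(1-\hat c_i^2)\,u_i^\top P^{-1}u_i\\
&\le\Phi+2\mu\{i:\hat c_i<1\}\le\Phi+\tfrac47X .
\end{align*}
Thus $X\le\frac73\Phi$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:giveup}}\label{app:giveup}

The argument follows the three phases.
\begin{enumerate}
\item Phase 1 makes rapid progress until the noise is spread out, in two senses.
\item By the first sense, Phase 2 needs only $O(R)$ lucky seeds to make the noise negligible in the frozen geometry.
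\item By the second sense, the indicator in \eqref{eq:thin} hardly ever protects a noisy point outside a small exceptional set. Each epoch can therefore either finish or reduce a potential by $\Omega(R^2)$.
\end{enumerate}

Throughout, $R_0$ is sufficiently large and $g:=2^{-16}$.
Since $\beta^2=O(R^7\log K)$ and $\log(1/\rho)=O(R^8\log K)$, a large enough $C$ ensures that
\begin{equation}\label{eq:dlarge}
d\ge K^6e^{\beta^2},\qquad \rho d\ge1 .
\end{equation}
Let $G_{ij}=\ip{u_i}{u_j}$ and $J=\sum_i\mu_i^0p_i^2$.
A \emph{cap} is a set $\{i:\ip{u_i}{e}^2\ge\theta/2\}$, where the \emph{center} $e$ is a unit vector.
All probability bounds for individual steps are conditional on the preceding history, so they can be multiplied.

\begin{lemma}[Phase 1]\label{lem:one}
With probability $\exp(-O(R^9\log K))$, Phase 1 ends with
\[
9d\le|\bar\mu|\le11d,\qquad \bar\mu(N)\le K,\qquad J\le d\exp(O(R^9\log K)),
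\]
and with a partition $N=N_1\cup N_2$ such that
\begin{equation}\label{eq:spread}
\|\Cov_{\bar\mu}(u;N)\|_F^2\le R,\qquad \bar\mu(N_1)\le R^8,\qquad \bar\mu(N_2\cap A)<1/\Lambda\ \text{ for every cap }A .
\end{equation}
\end{lemma}

\begin{proof}
Consider an iteration with $9d\le|\mu|\le11d$ and $\mu(N)\le K$. Primes denote values after the step and before rounding.
By \eqref{eq:clip}, $\sum_j\mu_jG_{ij}^2\le1$ for every $i$. Let
\[
V=\|\Cov_\mu(u;N)\|_F^2=\sum_{i,j\in N}\mu_i\mu_jG_{ij}^2 .
\]
Starting from $N_2=N$, move $N_2\cap A$ into $N_1$ for as long as some cap $A$ has $\mu(N_2\cap A)\ge1/\Lambda$. This uses at most $K\Lambda$ caps.

\emph{Case 1: $V>R$.}
Suppose that move (a) is chosen and no seed lies in $N$. This has probability at least $1/(3e)$, and we condition on it.
By \eqref{eq:resample}, $\E[\mu'(N)]=\mu(N)-V$.
By Markov's inequality, $\mu'(N)\le\mu(N)-R/2$ with probability at least $R/(2K)$.

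Next, $|\mu'|-|\mu|=\sum_j(\xi_j K-\mu_j)\sum_i\mu_iG_{ij}^2$ has mean in $[-K,0]$ and variance at most $11Kd$.
By Chebyshev's inequality and \eqref{eq:dlarge}, its absolute value exceeds $d/K$ with probability at most $K^{-2}$.
Finally, $\E[J']\le2KJ$, so $J'>2K^3J$ with probability at most $K^{-2}$.

\emph{Case 2: $V\le R$ and $\mu(N_1)>R^8$.}
Suppose that move (b) is chosen, and let $m_i$ be its factors. Gaussian integration gives
\[
\E[m_i]=1,\qquad \E[m_im_j]=\cosh(\beta^2G_{ij}).
\]
Let $\mathcal E$ be the event that $|\ip\omega e|\le\beta\sqrt{\theta/32}$ for the center $e$ of each selected cap.
It fails with probability at most $2K\Lambda e^{-\beta^2\theta/64}=K^{-2}$.
Let $i$ lie in a selected cap with center $e$, and put $a=|\ip{u_i}e|\ge\sqrt{\theta/2}$. For $|y|\le\beta\sqrt{\theta/32}\le\beta a/4$,
\[
\E[m_i\mid\ip\omega e=y]=\cosh(\beta ay)\,e^{-\beta^2a^2/2}\le e^{-\beta^2a^2/4}\le\tfrac12 .
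\]
Hence $\E[\mu'(N)\mathbf 1_{\mathcal E}]\le\mu(N)-R^8/2$.
By Markov's inequality, $\mu'(N)\le\mu(N)-R^8/4$ with probability at least $R^8/(4K)-K^{-2}$.

Since $\cosh(\beta^2y)-1\le e^{\beta^2}y^2$ for $|y|\le1$, the variance of $|\mu'|$ is at most $e^{\beta^2}\|\Cov_\mu(u)\|_F^2\le e^{\beta^2}d$.
Thus the total weight changes by more than $d/K$ with probability at most $K^{-2}$.
Also, $J'>K^2e^{\beta^2}J$ with probability at most $K^{-2}$.

\emph{Combining the steps.}
In either case, the appropriate move is chosen and all three desired bounds hold with probability at least $K^{-2}$. Call such a step good.
Rounding can only lower $\mu(N)$ and $J$, and it changes $|\mu|$ by at most $1$.

There can be at most $2K/R=2R^9$ consecutive good steps, of which at most $4R^2$ are of type (b).
Along them, $|\mu|$ moves by at most $2R^9(d/K+1)\le d$ in total, and
\[
J\le10d\,(2K^3)^{2R^9}(K^2e^{\beta^2})^{4R^2}=d\exp(O(R^9\log K)).
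\]
When neither case applies, \eqref{eq:spread} holds for the current weighting, and move (c) is chosen with probability $1/3$.
The whole sequence has probability at least $K^{-4R^9}/3$.
\end{proof}

Fix an outcome as in Lemma~\ref{lem:one}, and let $\bar J$ be its value of $J$.
During Phase 2, and at the start of each epoch, every $\mu_i$ is either $\bar\mu_i$ or $0$.
At these times, let $\Delta$ be the total base weight of the deleted points.

\begin{lemma}[Phase 2]\label{lem:two}
With probability $\exp(-O(R^9\log K))$, Phase 2 ends with
\[
\|\Cov_\mu(u;N)\|\le\tfrac1{64},\qquad \Delta+K\le K^{-6L}d .
\]
\end{lemma}

\begin{proof}
Let $\ell_i=\sum_{j\in N}\bar\mu_jG_{ij}^2$. By \eqref{eq:spread}, $\sum_{i\in N}\bar\mu_i\ell_i\le R$.
Write $i\sim j$ if $|G_{ij}|\ge K^{-2}$.
Under the current weighting $\mu$, call $i\in N$ \emph{rich} if $\sum_{j\in N,\,j\sim i}\mu_j\ell_j\ge g$. Let $N'$ be the set of the other points of $N$.

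We bound the norm of $(\sqrt{\mu_i\mu_j}\,G_{ij})_{i,j\in N'}$.
The entries with $i\not\sim j$ have Frobenius norm at most $K\cdot K^{-2}\le1/256$.
For the remaining entries, Cauchy--Schwarz gives, for every $i\in N'$,
\[
\sum_{j\in N',\,j\sim i}\sqrt{\mu_i\mu_j}\,|G_{ij}|\sqrt{\mu_j\ell_j}\le\sqrt g\,\sqrt{\mu_i\ell_i}.
\]
Rows with $\mu_i\ell_i=0$ vanish. The Schur test therefore bounds the norm of this part by $\sqrt g=1/256$.
Thus $\|\Cov_\mu(u;N')\|\le1/128$.

If $\|\Cov_\mu(u;N)\|>1/64$, it follows that the rich points have total weight between $1/128$ and $K$.
With probability at least $\rho/256$, they receive exactly one seed in the next round.
Independently, with probability at least $1/2$, the other points receive at most $22\rho d$ seeds.

Such a round lowers $\sum_{j\in N}\mu_j\ell_j$ by at least $g$.
Since $\sum_i\bar\mu_iG_{ij}^2\le1$, each seed deletes weight at most $K^4$.
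After at most $R/g\le K$ such rounds, the first conclusion holds, and
\[
\Delta+K\le K^5(22\rho d+1)+K\le K^6\rho d=K^{-6L}d .
\]
The number of rounds is chosen independently of the seeds, and it is the right number with probability $1/(K+1)$.
The total probability is at least $(\rho/512)^{R/g}/(K+1)=\exp(-O(R^9\log K))$.
\end{proof}

Fix also an outcome as in Lemma~\ref{lem:two}. For Phase 3 we use the potential
\[
\Psi(A)=\mu(N_2\cap A)+h\,\mu(N_1\cap A),\qquad \Psi=\Psi([n]).
\]
At the start of every epoch, $\Psi\le K+hR^8=2K$.

\begin{lemma}[One epoch]\label{lem:three}
Let $\Delta'$ be the base weight of all points that were deleted before an epoch or are active at some time during it.
With probability at least $e^{-R}K^{-2}$, we have $\Delta'+K\le K^6(\Delta+K)$ and one of the following occurs:
\begin{enumerate}
\item[(i)] the epoch returns an output satisfying \eqref{eq:good1} and $J\le\Lambda\bar J$;
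\item[(ii)] the epoch flushes, after which $\Psi$ is at least $gh/2$ below its value at the start of the epoch.
\end{enumerate}
\end{lemma}

\begin{proof}
Imagine running all $h$ resampling steps, independently of $T$ and of the final coin.
Use the subscript $t$ for the state after $t$ steps, and let $S_t=\mathcal C_0\cup\dots\cup\mathcal C_t$.
Only active points have their weights changed.
Let $\tau$ be the first time $t$ at which one of these conditions holds, tested in order:
\[
\text{(F1) }\Psi_t(S_t)\ge gh,\qquad \text{(S) }\|\Cov_{\mu_t}(\hat u;N)\|\le\tfrac18,\qquad \text{(F2) }t=h .
\]
We want the epoch to take $T=\tau$, to return in case (S), and to flush otherwise.
It makes these choices with probability $1/(2(h+1))$, independently of the imagined run.

For $t<\tau$, the set $Z_t=N\cap\mathcal C_t$ has weight less than $gh\le h$.
Let $Q$ be the law of the run when, at each time $t<\tau$, the seeds are conditioned to miss $Z_t$.
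Any event determined by the run up to time $\tau$ has true probability at least $e^{-qh^2}=e^{-R}$ times its $Q$-probability.
In the rest of the proof, expectations are under $Q$, the process is frozen at time $\tau$, and $\E_t$ conditions on the history up to time $t$.

\emph{Step 1: few points become active.}
Fix $t<\tau$. Let $r_j=\sum_i\mu_ik^\circ_{ij}$ and $A_j'=\sum_i\mu_ik_{ij}u_iu_i^\top$, so that $0\preceq A'_j\preceq A_j$.
Lemma~\ref{lem:stable} gives
\[
\tr A_j\le r_j\le\|v_j\|^2/256\le1,\qquad \sum_j\mu_jr_j\le\Phi_t .
\]
By the indicator in \eqref{eq:thin},
\[
\|A'_j\|_F^2\le\tr(A_j'A_j)=\sum_i\mu_ik_{ij}\,u_i^\top A_ju_i\le\theta r_j .
\]
Before rounding, $\Sigma$ changes by $\sum_j(\xi_j/q-\mu_j)A'_j$.
The mean of this change is $-\sum_{j\in Z_t}\mu_jA_j'$, which has Frobenius norm at most $h$.
Its total variance is at most $q^{-1}\sum_j\mu_j\theta r_j\le\Phi_t/h$.
Rounding adds a matrix of Frobenius norm at most $1$.
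Applying $(a+a')^2\le(1+1/h)a^2+(1+h)a'^2$ twice, we obtain
\[
\E_t[\Phi_{t+1}]\le(1+4/h)\Phi_t+5h^3 .
\]
Initially, $I-\Sigma_0$ is the covariance of the deleted points under $\bar\mu$. It has norm at most $1$ and trace at most $\Delta$, so $\Phi_0\le\Delta$.
Hence, for all $t\le h$,
\[
\E[\Phi_t]\le e^4(\Delta+5h^4)\le55(\Delta+K).
\]
By Markov's inequality, $\sum_{t\le\tau}\Phi_t\le K^3(\Delta+K)$ except with $Q$-probability $K^{-2}$.
An undeleted point still has its base weight when it first becomes active. On this event, Lemma~\ref{lem:stable}(b) therefore gives
\begin{equation}\label{eq:growth}
\Delta'+K\le\Delta+K+\sum_{t\le\tau}\mu_t(\mathcal C_t)\le(1+3K^5)(\Delta+K)\le K^6(\Delta+K).
\end{equation}

\emph{Step 2: the set $N_2$ stays spread out.}
By \eqref{eq:resample}, each step multiplies the expected square of any weight by at most $2/q\le\sqrt K$.
Over the whole epoch the factor is at most $\sqrt\Lambda$. Consequently,
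\begin{equation}\label{eq:J}
J_\tau\le\Lambda\bar J
\end{equation}
except with $Q$-probability $\Lambda^{-1/2}\le K^{-2}$.

Let $Y_t=\sum_{i\in N}\mu_{t,i}^2/\bar\mu_i$, omitting terms with $\bar\mu_i=0$, and let $\zeta_t=\sqrt{Y_t/\Lambda}$.
Then $\E[Y_t]\le K\sqrt\Lambda$. By Cauchy--Schwarz and \eqref{eq:spread},
\begin{equation}\label{eq:zeta}
\mu_t(N_2\cap A)\le\zeta_t\ \text{ for every cap }A,\qquad \E[\zeta_t]\le K^{1/2}\Lambda^{-1/4}\le K^{-3}.
\end{equation}

\emph{Step 3: thinning removes noise.}
We claim that, for $t<\tau$,
\begin{equation}\label{eq:drift}
\E_t[\Psi_{t+1}]\le\Psi_t-g+K\zeta_t .
\end{equation}
No weight increases in expectation, so we may assume $\zeta_t\le1/K$.
Let $U=N_2\cap\mathcal C_t$. We split $N$ into three parts and bound the covariance of $\hat u$ on each.
\begin{itemize}
\item On $N\setminus S_t$, the weights are at most those left by Phase 2, and $\|v_i\|^2<K^{-2}$. Lemma~\ref{lem:stable}(c) bounds the norm by $2/64+1/K$.
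\item The set $N_1\cap S_t$ has weight less than $g$, because (F1) fails. It contributes at most $16g$.
\item The set $N_2\cap S_t$ has weight less than $h$. In each direction, separate the corresponding cap from its complement and use \eqref{eq:zeta}. This gives $\|\Cov_{\mu_t}(u;N_2\cap S_t)\|\le\theta h/2+\zeta_t$. By Lemma~\ref{lem:stable}(c), this part contributes at most
\[
\theta h+2\zeta_t+hK^{-2}+\|\Cov_{\mu_t}(v;U)\|.
\]
\end{itemize}
Apart from $\|\Cov_{\mu_t}(v;U)\|$, these terms sum to at most $1/16$.
Since (S) fails, $\|\Cov_{\mu_t}(v;U)\|\ge1/16$. Therefore
\begin{equation}\label{eq:raw}
\sum_{i,j\in U}\mu_i\mu_jk^\circ_{ij}=\frac{\|\Cov_{\mu_t}(v;U)\|_F^2}{256}\ge2^{-16}=g .
\end{equation}

It remains to pass from $k^\circ$ to $k$.
Fix $j$ and write $A_j=\sum_la_le_le_l^\top$ in an orthonormal eigenbasis, so that $a_l\ge0$ and $\sum_la_l\le1$.
If $u_i^\top A_ju_i>\theta$, then
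\[
\sum_la_l\,\mathbf 1\big[\ip{u_i}{e_l}^2\ge\theta/2\big]>\theta/2 .
\]
By \eqref{eq:zeta}, the points $i\in N_2$ with this property have total weight at most $2\zeta_t/\theta$.
Since $k^\circ_{ij}\le1$ and $\mu_t(U)\le h$, replacing $k^\circ$ by $k$ lowers \eqref{eq:raw} by at most $2h\zeta_t/\theta\le K\zeta_t$.
Finally, $U\subseteq Z_t$, so \eqref{eq:resample} gives \eqref{eq:drift}.

\emph{Step 4: the end of the epoch.}
Let $X=\Psi_\tau+g\tau\ge0$. Summing \eqref{eq:drift} and using \eqref{eq:zeta} gives $\E[X]\le\Psi_0+1$.
Since $\Psi_0\le2K$, Markov's inequality yields
\[
Q\left[X\le\Psi_0+\frac{gh}2\right]\ge\frac{gh/2-1}{\Psi_0+gh/2}\ge\frac1K .
\]
Thus this event, \eqref{eq:growth} and \eqref{eq:J} all hold with $Q$-probability at least $1/(2K)$.

In cases (F1) and (F2), the potential after flushing is at most $X-gh\le\Psi_0-gh/2$, which is (ii).
In case (S), condition (F1) fails, so $\mu_\tau(N)\le K+gh\le2K$. Together with (S) and \eqref{eq:J}, this gives (i).
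The true probability is at least $e^{-R}/(4K(h+1))\ge e^{-R}K^{-2}$.
\end{proof}

We can now finish the proof of Theorem~\ref{thm:giveup}.
Since $0\le\Psi\le2K$ at the start of each epoch, outcome (ii) can occur at most $4K/(gh)=L-1$ times in a row.
Phase 3 therefore reaches outcome (i), with the conclusion of Lemma~\ref{lem:three} holding in every epoch, with probability at least
\[
(e^{-R}K^{-2})^L=\exp(-O(R^9)).
\]
On this event \eqref{eq:good1} holds, and $J\le\Lambda\bar J=d\exp(O(R^9\log K))$.

By Lemmas~\ref{lem:two} and~\ref{lem:three}, the points ever deleted or active in Phases 2 and 3 have base weight at most $K^{6L}\cdot K^{-6L}d=d$.
The points with $c_i<1$ have base weight at most $4d$.
Every other point keeps its base weight, and it has $\hat c_i=1$ by Lemma~\ref{lem:stable}(a).
Hence $\mu\{i:s_i=1\}\ge9d-d-4d\ge d$.
Multiplying the probabilities of the three phases and taking $C$ large proves the theorem. \qed

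\subsection{Proof of Theorem~\ref{thm:weak}}\label{app:weak}

\paragraph{Correlation}
Choose $w$ as in \eqref{eq:w} for the given halfspace, and let $N$ be the set of examples that it misclassifies. Then $\mu^0(N)\le K$.
Suppose that the output satisfies \eqref{eq:good1} and \eqref{eq:good2}. Put
\[
\bar w=\frac{M_*^{1/2}w}{\|M_*^{1/2}w\|},\qquad t_i=\frac{\ip{\bar w}{z_i}}4\in[-1,1].
\]
Each $t_i$ is a positive multiple of $\ip w{x_i}$, so $y_it_i=|t_i|$ outside $N$.
By \eqref{eq:w} and \eqref{eq:good2}, $w^\top M_*w\ge d$. Hence
\[
16\sum_i\mu_it_i^2=1-\frac{\lambda\|w\|^2}{w^\top M_*w}\ge\frac12 .
\]
By \eqref{eq:good1} and Cauchy--Schwarz,
\[
\sum_{i\in N}\mu_it_i^2\le\frac1{128},\qquad \sum_{i\in N}\mu_i|t_i|\le\frac{\sqrt K}8 .
\]

Jackson's theorem states that a $1$-Lipschitz function on $[-1,1]$ can be uniformly approximated within $O(1/m)$ by a polynomial of degree $m$.
Applying it to $|t|$ and adding a constant, we get a polynomial $\phi$ of degree $O(\sqrt K)$ with
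\[
|t|\le\phi(t)\le|t|+\frac1{32\sqrt K}\qquad\text{on }[-1,1].
\]
It follows that
\[
\sum_i\mu_iy_it_i\phi(t_i)\ge\sum_i\mu_it_i^2-2\sum_{i\in N}\mu_i|t_i|\phi(t_i)\ge\frac1{32}-2\left(\frac1{128}+\frac1{256}\right)=\frac1{128}.
\]

The polynomial $t\phi(t)$ is bounded by $2$ on $[-1,1]$.
Expanding it in Chebyshev polynomials shows that its monomial coefficients have absolute sum $2^{O(\sqrt K)}=d^{o(1)}$.
Thus $|\sum_i\mu_iy_it_i^r|\ge d^{-o(1)}$ for some $1\le r\le K$. Since $\bar w^{\otimes r}$ is a unit vector,
\[
\sum_{i,j}\mu_i\mu_jy_iy_j\left(\frac{\ip{z_i}{z_j}}{16}\right)^r=\Big\|\sum_i\mu_iy_i(z_i/4)^{\otimes r}\Big\|^2\ge d^{-o(1)} .
\]
By \eqref{eq:good2} and Cauchy--Schwarz, $|\mu|\le d^{1+o(1)}$. Recall also that $\mu_i=10dD_ip_i$.
So for some $j$ and some sign, the function $F(x)=\pm p(x)(\ip{z(x)}{z_j}/16)^r$ satisfies
\[
\sum_iD_iy_iF(x_i)\ge d^{-2-o(1)},\qquad \sum_iD_iF(x_i)^2\le e^B=d^{o(1)} .
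\]
Truncating $F$ to $[-d^3,d^3]$ loses at most $d^{-3}\sum_iD_iF(x_i)^2$ in correlation.
After division by $d^3$, the correlation is at least $d^{-5-o(1)}\ge d^{-6}$.

\paragraph{Finite precision and short descriptions}
The algorithm has at most $K^2$ steps.
Let it fail whenever $|\mu|>d^3$, a step draws more than $d^3$ seeds, or $\|\omega\|>d$.
Since $\E|\mu|\le10d$ at every step, these events have total probability $O(K^2/d^2)$.
Approximate the random draws by finitely many fair bits, with total variation error at most $1/d$ overall.

The only quantity whose extension to a new point $x$ would require storing the whole sample is $\sum_j\mu_jk(x,x_j)$ in a thinning step.
Replace it by $|\mu|$ times the average of $k(x,x_j)$ over $O(d^{12}\log(nd))$ indices drawn from $\mu/|\mu|$.
By Hoeffding's inequality, this is within $d^{-3}/8$ of the true value at all training points and in all steps, except with probability $1/d$.
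Let the algorithm fail otherwise.
In a Gaussian step, compute the factor to within $d^{-3}/8$ from polynomially many bits of $\omega$.

In both cases, subtract $d^{-3}/8$ from the approximate factor and take the positive part.
After each resampling or Gaussian step, round $p(x)$ down to a multiple of $d^{-2}$.
In Phase 3, apply these operations only to active points.
The weights are then lowered from their exact values by a total of at most $|\mu|d^{-3}/4+10/d\le1$, which is within the rounding allowance.
By Theorem~\ref{thm:giveup} and \eqref{eq:size}, the implementation succeeds with probability at least $e^{-B}-O(1/d)\ge1/d$.

Each $p_i$ now has $\poly(d)$ bits.
Each scale is halved at most $\poly(d,b)$ times per call to \textsc{Clip}, because in the original coordinates all the matrices being inverted dominate $\lambda I$.
In those coordinates, $M$, $\hat M$, $\Sigma$, $P$ and the $A_j$ correspond to rational matrices with $\poly(d,b,b',\log n)$ bits.
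The inner products used in \eqref{eq:view}, \eqref{eq:thin} and \eqref{eq:candidates} are rational expressions in these matrices, so they can be computed exactly without square roots.

For each step, store the matrices, the truncated $\omega$, and the seeds and sampled points together with their $A_j$.
These data determine $p(x)$, $s(x)$ and $\ip{z(x)}{z_j}$ for every $x\in\mathcal X$, once $x_j$ is stored as well.
This gives the claimed bounds on time and description length. \qed

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

Let $f^*$ be a halfspace with error $\opt$ under $\mathcal P$.
Let $N$ be the set of examples it misclassifies in the corrupted sample, and put $\hat\eta=|N|/n$.

\paragraph{Training error}
Suppose that $\sign(H_{t-1})$ has training error $e_t>\max\{\epsilon_0,\,20d\hat\eta/K\}$.
Let $\nu_i=1/(1+e^{y_iH_{t-1}(x_i)})$, and let $\tilde\nu_i\le1$ be its rounded value.
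Each misclassified example has $\nu_i\ge1/2$, so $\frac1n\sum_i\tilde\nu_i\ge e_t/2$. Therefore
\[
D(N)\le\frac{2\hat\eta}{e_t}\le\frac K{10d}.
\]
By Theorem~\ref{thm:weak}, $f_t$ has correlation at least $d^{-6}$ under $D$, except with probability $\kappa^2\delta/8$. In that case,
\[
\frac1n\sum_i\nu_iy_if_t(x_i)\ge\frac{\epsilon_0d^{-6}}2-\frac\kappa8=\frac{3\kappa}8 .
\]
The logistic loss $\log(1+e^{-z})$ has second derivative at most $1/4$.
Its sample average thus falls by at least $3\kappa^2/8-\kappa^2/8=\kappa^2/4$.

The average starts at $\log2<1$ and is nonnegative, so it cannot fall by this much in all $4/\kappa^2$ rounds.
Hence, with probability at least $1-\delta/2$, the returned classifier has training error at most $\epsilon_0+20d\hat\eta/K$.

\paragraph{Generalization}
In every round we may take $b'=O(\log(n/\kappa))$ in Theorem~\ref{thm:weak}.
Every possible output therefore has a description of length $\poly(d,b,1/\epsilon,\log n)$.
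Apply Hoeffding's inequality and a union bound over all such descriptions and $f^*$.
For a suitable $n=\poly(d,b,1/\epsilon,\log(1/\delta))$, with probability at least $1-\delta/2$, all of these classifiers have error on the uncorrupted sample within $\epsilon_0$ of their error under $\mathcal P$.

Corruption changes each empirical error by at most $\eta$.
So $\hat\eta\le\opt+\eta+\epsilon_0$, and the output has error under $\mathcal P$ at most
\[
\frac{20d}K(\opt+\eta+\epsilon_0)+\eta+2\epsilon_0\le\frac{21d}K(\opt+\eta)+\epsilon .
\]
The theorem follows from $K\ge(\log d)^{1.1}$. \qed

\end{appendices}
\end{document}
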